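# The Query Complexity of Convex Finite-Max Optimization under a Root-Mean-Square Subgradient Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing the maximum of $N$ convex functions to accuracy $\varepsilon$ from exact values and stochastic subgradients. Only the root mean square (RMS) of the component subgradient scales is bounded, the individual scales are unknown, and $k$ components are nearly active on the $\varepsilon$-sublevel set. Let $A$ be the RMS scale times the domain diameter, divided by $\varepsilon$, and assume $A\ge600$. In this setting the sampled-max subgradient method (SMax–SGM) of Gladin, Popova and Babinskii makes $\widetilde O((N/k)^2A^2)$ queries, while their lower bound is $\Omega(N/k)$. We prove that, in high dimension, every randomized method needs
$$\Omega\Bigl(\tfrac NkA^2+\min\Bigl\{\tfrac{N^2}{k^2}A^2,\;N^{5/4}\sqrt{A/k}\Bigr\}\Bigr)$$
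value and subgradient queries in total. Hence SMax–SGM is optimal up to logarithms when $k\ge\sqrt NA$. For smaller $k$, a new method attains the lower bound up to logarithms and an additive term $NA^{2/3}$. At $k=1$ the complexity is therefore $\widetilde\Theta(N^{5/4}A^{1/2}+NA^2)$, whereas ball-oracle acceleration gives $\widetilde O(N^{4/3}A^{2/3}+NA^2)$. For fixed $A$ and $k=N^\alpha$, the optimal exponent of $N$ is $\min\{5/4-\alpha/2,\,2-2\alpha\}$.

## 1 Introduction

We ask how many component queries are needed to minimize $F(x)=\max_{i\le N}f_i(x)$ over a compact convex set when the convex functions $f_i$ have very different scales. A uniform subgradient bound describes such problems poorly, since one steep component determines it. A bound on the mean square over components is much weaker. It allows a few components to be $\sqrt N$ times steeper than average, and it allows different components to be steep at different points.

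Gladin, Popova and Babinskii (2026) analyze SMax–SGM, which follows a subgradient of the largest of $m$ randomly drawn components. If $k$ components are nearly active near the optimum, $m=\widetilde O(N/k)$ suffices. Under a uniform moment bound their value-query count is linear in $m$. Their Remark 1 observes that under an RMS bound the count becomes quadratic in $m$, while their lower bound is linear in $N/k$. This leaves open whether the second factor comes from the analysis, from the method, or from the problem.

The answer changes at $k=\sqrt NA$, where $A$ is the RMS scale times the diameter, divided by the target accuracy. Above this threshold the second factor is unavoidable. Below it, the problem can be solved faster, and at fixed accuracy the cost is about $(\sqrt N/k)^{1/2}$ full scans. Throughout, values are exact, both kinds of query are counted, and the method is not told which components are steep.

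The paper makes three contributions.

- We prove a lower bound for all $N$, $k$ and $A\ge600$, valid for randomized methods in polynomially large dimension (Theorem 2). The instance is a chain of nearly active layers, each invisible until a constant fraction of the preceding layer's coordinates has been found.
- For $k\le\sqrt NA$, we give a method that matches this bound up to logarithms and an additive $NA^{2/3}$ (Theorem 1). The additive term disappears if subgradients are exact and the component scales do not depend on $x$.
- For fixed $A\ge600$, we deduce the optimal dependence on $N$ and $k$, up to logarithms (Corollary 1). The dependence on $A$ is also tight outside one window of $k$, where a factor of at most $\widetilde O(A^{1/2})$ remains.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $u_+=\max\{u,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\Pi$ is the projection onto the feasible set. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(2NA)$.

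**Organization.** Section 2 compares earlier bounds. Section 3 states the method and both theorems, Section 4 draws the consequences for SMax–SGM, and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

For $G$-Lipschitz components on a domain of diameter $D$, Carmon et al. (2021) prove an $\Omega(N(GD/\varepsilon)^{2/3})$ lower bound and give a ball-oracle method. Asi et al. (2021) improve that method to $\widetilde O(N(GD/\varepsilon)^{2/3}+(GD/\varepsilon)^2)$ queries. An RMS bound gives only $G\le\sqrt NG_{\rm rms}$, which leads to the second row of Table 1. Faster rates are known for smooth components (Carmon et al., 2024).

Mean-square scales are familiar in linear problems. The Frobenius norm governs the randomized Kaczmarz method, which samples by known row norms (Strohmer and Vershynin, 2009). It also appears in matrix–vector complexity bounds for bilinear games (Karmarkar et al., 2025). These arguments rely on a fixed matrix.

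Our method is assembled from known steps. It reweights constraints as in Clarkson (1995) and Cotter et al. (2016), with weights capped as in Domingo and Watanabe (2000). It uses random feasibility steps (Polyak, 2001; Nedić, 2011). Its last stage is the center-of-gravity method, with the randomized finite differences of Lee et al. (2018). The new ingredient is Proposition 1, which locates a solution in the convex hull of a few iterates. Lemma 2 is a counting version of the sublevel barrier of Gladin et al. (2026, Lemma 3).

The lower bound uses the hidden-coordinate technique (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). For $k=1$ our instance is essentially the chain of Carmon et al. (2021) with rescaled slopes. Duplicating that chain $k$ times would make each link $k$ times cheaper to find. Our layers are designed to avoid this loss.

**Table 1.** Total component queries under the RMS condition.

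| Result | Restrictions | Queries |
|---|---|---|
| SMax–SGM (Gladin et al., 2026) | none | $\widetilde O((N/k)^2A^2)$ |
| Ball oracle (Asi et al., 2021) | exact subgradients | $\widetilde O(N^{4/3}A^{2/3}+NA^2)$ |
| **Theorem 1** | $k\le\sqrt NA$ | $\widetilde O(N^{5/4}\sqrt{A/k}+NA^{2/3}+\frac NkA^2)$ |
| Lower bound (Gladin et al., 2026) | $N$ even, $k\le N/4$, $A\ge4$ | $\Omega(N/k)$ |
| **Theorem 2** | $A\ge600$, high dimension | $\Omega(\min\{(N/k)^2A^2,N^{5/4}\sqrt{A/k}\}+\frac NkA^2)$ |

The $\Omega(N/k)$ bound holds even when subgradient queries are free. Ours charges for them.

## 3 Scan-and-Repair and RMS Guarantees

Let $\mathcal X\subset\mathbb R^d$ be a nonempty compact convex set of diameter at most $D$, and let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be convex. Fix a minimizer $x^\star$ of $F=\max_if_i$ on $\mathcal X$. Put $F^\star=F(x^\star)$ and $\mathcal X_\varepsilon=\{x\in\mathcal X:F(x)\le F^\star+\varepsilon\}$.

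We use the oracle model of Gladin et al. (2026, Appendix A). A query at $(i,x)\in[N]\times\mathcal X$ returns either $f_i(x)$ or a random vector $g_i(x)$. Conditionally on the past,
$$\mathbb E\,g_i(x)\in\partial f_i(x),\qquad \mathbb E\|g_i(x)\|^2\le\sigma_i(x)^2. \tag{1}$$
Their RMS and near-activity conditions are
$$\frac1N\sum_{i=1}^N\sigma_i(x)^2\le G_{\rm rms}^2\quad(x\in\mathcal X), \tag{2}$$
$$F(x)-\operatorname{AT}_k(x)\le\varepsilon/4\quad(x\in\mathcal X_\varepsilon), \tag{3}$$
where $\operatorname{AT}_k(x)$ is the mean of the $k$ largest component values. Condition (3) always holds for $k=1$. We call an instance *regular* if its subgradient oracle is deterministic and each $\sigma_i$ is constant.

A method knows $\mathcal X,N,k,\varepsilon,D$ and $G_{\rm rms}$, but not the $\sigma_i$. It *solves* an instance if it returns a point of $\mathcal X_\varepsilon$ with probability at least $2/3$. Define
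$$A=\frac{G_{\rm rms}D}{\varepsilon},\qquad S=\sqrt NG_{\rm rms},\qquad \kappa=\frac{SD}\varepsilon=\sqrt NA,$$
$$\mathcal B=\frac{\kappa^2}k+N\min\Bigl\{\Bigl(\frac\kappa k\Bigr)^2,\Bigl(\frac\kappa k\Bigr)^{1/2}\Bigr\}.$$
Thus $\mathcal B$ is the expression displayed in the abstract.

For the method, assume $A\ge1$ and $k\le\kappa$. Set
$$L=\lceil\log_2(16N/k)\rceil,\qquad J=\lceil2\log_2(16\kappa)\rceil,\qquad\delta=\frac1{40J}.$$
Take an integer $T\ge T_0:=2^{12}JL^2\sqrt{\kappa/k}$, and let
$$\tau=\frac{\varepsilon T}{512L},\qquad K=\frac{16S^2D^2T}{k\delta^2\tau^2},\qquad\eta=\frac D{4S}\sqrt{\frac k{KT}}.$$
The basic routine tests a guess $\ell$ for $F^\star$.

> **Algorithm 1: Scan-and-repair trial**
>
> **Input:** a level $\ell$ and a point $x\in\mathcal X$. Write $a_i=(f_i-\ell)_+$, and set $\Lambda_i=0$ for all $i$.
>
> Until $T$ scans have been made, let $q_i=\min\{1,\frac k{16N}2^{\Lambda_i}\}$ and $p_i=q_i/\sum_jq_j$, and make one of the following moves. The move is chosen independently of the past, with odds $1:K:N$.
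>
> 1. *Scan.* At the $t$-th scan, store $z_t=x$, query all values, and record $r_t=\sum_ip_ia_i(z_t)$. Add $\min\{1,a_i(z_t)/\tau\}$ to each $\Lambda_i$.
> 2. *Weighted step.* Draw $i\sim p$. If $f_i(x)>\ell$, set $x\leftarrow\Pi(x-\eta g_i(x))$.
> 3. *Repair.* Draw $i$ uniformly and set $u=x$. While $f_i(u)>\ell+\tau$, make the inner step $u\leftarrow\Pi(u-\tau S^{-2}g_i(u))$. Record the length $\|x-u\|$, and set $x\leftarrow(x+u)/2$.
>
> **Reject** as soon as $\sum_tr_t>\tau$, or the sum $\mathcal L$ of squared lengths exceeds $8D^2/\delta$, or the total number $\nu$ of inner steps exceeds $4S^2D^2/(\delta\tau^2)$.
>
> Otherwise **accept**, and return $z_1,\dots,z_T$ and $I=\{i:\Lambda_i\le L\}$.

Weighted steps prevent most components from being large at many scans. Repairs keep the scanned points close to the component sublevel sets. To express these two effects, put $\bar\ell=F^\star+\varepsilon/16$ and $h_i=f_i-\bar\ell$. Let $d_i(x)$ be the distance from $x$ to $\{u\in\mathcal X:h_i(u)\le\tau\}$. An output is *admissible* if
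$$N-|I|\le\frac k4,\qquad\sum_{t=1}^T\min\{h_i(z_t)_+,\tau\}\le L\tau\quad(i\in I),\qquad\sum_{t=1}^T\sum_{i=1}^Nd_i(z_t)^2\le\frac{9D^2}{\delta^2}. \tag{4}$$

**Lemma 1.** *Assume (1) and (2). If $\ell\ge F^\star$, the trial accepts with probability at least $1-3\delta$. If $\ell\le\bar\ell$, it accepts with an inadmissible output with probability at most $\delta$. For every $\ell$, its expected number of queries is $\widetilde O(NT+\kappa^2/k+\kappa^2/T^2)$.*

Appendix B contains the proof.

### 3.1 Transfer and Query Complexity

Condition (4) does not say that any scanned point is accurate. We show that a suitable weighted average is.

**Proposition 1.** *Assume (1)–(3). For every admissible output, some $x\in\operatorname{conv}\{z_1,\dots,z_T\}$ satisfies $\max_{i\in I}f_i(x)\le F^\star+5\varepsilon/16$.*

The difficulty is that (2) controls slopes only at a common point, whereas different scans see different steep components. Suppose that raising the weight of one scanned point spoils an average. By (3), it then raises about $k$ components. If this happens for many scans, a random choice of weights raises many of these groups at a single point, which contradicts (2). So most weights can be raised safely. Appendix C iterates this argument, moving from $x^\star$ into the convex hull.

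The full method bisects over $\ell$ and then minimizes over this hull, whose dimension is below $T$.

**Theorem 1.** *Let $A\ge1$ and $k\le\sqrt NA$. A randomized method solves every instance satisfying (1)–(3), in any dimension, with*
$$\widetilde O\bigl(\mathcal B+NA^{2/3}\bigr)=\widetilde O\Bigl(N^{5/4}\sqrt{A/k}+\frac NkA^2+NA^{2/3}\Bigr)$$
*queries. A variant solves every regular instance satisfying (1)–(3) with $\widetilde O(\mathcal B)$ queries.*

See Appendix D for the proof. The theorem bounds queries, not running time. We next show that $\mathcal B$ cannot be reduced.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le N$ and $A\ge600$. There is a family of regular instances satisfying (1)–(3), on a Euclidean ball of dimension polynomial in $N$ and $A$, such that any randomized method solving all of them needs a budget of at least $c\mathcal B$ queries. This holds even if each query returns both a value and a subgradient.*

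Appendix E gives the construction. When $\kappa\gg k$, it has about $\sqrt{\kappa/k}$ layers of $k$ steep components, and all other components vanish. Each layer passes a signal to the next through the mean of its coordinates. A second convex term masks that transfer while at most one eighth of those coordinates are known. A layer therefore costs $\Omega(N)$ queries, although its components are nearly active together.

## 4 Optimality of SMax–SGM

Let $Q(N,k,A)$ be the least query budget with which all instances satisfying (1)–(3) can be solved, in every dimension.

**Corollary 1.** *Let $A\ge600$.*

1. *If $k\ge\sqrt NA$, then $Q=\widetilde\Theta((N/k)^2A^2)$. SMax–SGM attains this rate after the components are truncated from below.*
2. *If $k\le\max\{A^{4/3},\sqrt NA^{-1/3}\}$, then $Q=\widetilde\Theta(\mathcal B)$. In particular, $Q(N,1,A)=\widetilde\Theta(N^{5/4}A^{1/2}+NA^2)$.*
3. *For all $k$, we have $c\mathcal B\le Q\le\widetilde O(A^{1/2}\mathcal B)$. Hence, for fixed $A$ and $k=\lceil N^\alpha\rceil$ with $\alpha\in[0,1]$,*
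$$Q=\begin{cases}\widetilde\Theta(N^{5/4-\alpha/2}),&\alpha\le1/2,\\ \widetilde\Theta(N^{2-2\alpha}),&\alpha\ge1/2.\end{cases}$$

Appendix F derives these statements. Under a uniform moment bound, Gladin et al. (2026) obtain $\widetilde O(N^{1-\alpha})$ value queries at fixed accuracy, which is sublinear for every $\alpha>0$. Under the RMS bound, a sublinear query count is possible exactly when $\alpha>1/2$. Throughout that range, no method improves on the exponent of SMax–SGM.

## 5 Conclusion

Under the RMS condition, with $A\ge600$, the quadratic dependence of SMax–SGM on $N/k$ is necessary in high dimension once $k\ge\sqrt NA$. Below that threshold a different rate takes over. At $k=1$ it improves the rate obtained from ball-oracle acceleration.

One gap remains. For non-regular instances with $\max\{A^{4/3},\sqrt NA^{-1/3}\}<k<\sqrt NA$, our bounds differ by a factor of at most $\widetilde O(A^{1/2})$. It comes from the inner loops of the repairs, and we do not know whether it can be removed.

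## References

- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021. arXiv:2106.09481.
- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021. arXiv:2105.01778.
- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024. arXiv:2311.10886.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.
- A. Cotter, M. Gupta and J. Pfeifer. A light touch for heavily constrained SGD. *COLT*, 2016. arXiv:1512.04960.
- C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. *COLT*, 2000.
- E. Gladin, A. Popova and G. Babinskii. Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872, 2026.
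- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.
- Y. T. Lee, A. Sidford and S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.
- A. Nedić. Random algorithms for convex minimization problems. *Math. Program.* 129, 2011.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- B. Polyak. Random algorithms for solving convex inequalities. *Studies in Computational Mathematics* 8, 2001.
- T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## Appendix A: Oracle Model and Sublevel Barrier

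By (1) and Jensen's inequality, $f_i$ has a subgradient of norm at most $\sigma_i(x)$ at each $x\in\mathcal X$. Therefore
$$f_i(x)-f_i(u)\le\sigma_i(x)\|x-u\|\qquad(x,u\in\mathcal X). \tag{5}$$
Condition (2) reads $\sum_i\sigma_i(x)^2\le S^2$. In particular, every $f_i$ is $S$-Lipschitz on $\mathcal X$.

**Lemma 2.** *Under (3), at every $x\in\mathcal X\setminus\mathcal X_\varepsilon$ at least $k/2$ components exceed $F^\star+\varepsilon/2$.*

*Proof.* Choose $z$ on the segment $[x^\star,x]$ with $F(z)=F^\star+\varepsilon$. The $k$ largest components at $z$ fall below $F(z)$ by at most $\varepsilon/4$ on average. So at least $k/2$ of them exceed $F^\star+\varepsilon/2$. Each of these has $f_i(z)>f_i(x^\star)$, and convexity gives $f_i(x)\ge f_i(z)$. ∎

## Appendix B: Analysis of a Trial

*Proof of Lemma 1.* Whether a move takes place is determined by the past, and its type is independent of the past. Hence, for nonnegative quantities $Y$ determined before each move,
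$$\mathbb E\sum_{\text{weighted steps}}Y=K\,\mathbb E\sum_{\text{scans}}Y,\qquad\mathbb E\sum_{\text{repairs}}Y=N\,\mathbb E\sum_{\text{scans}}Y. \tag{6}$$
This holds with or without the rejection rules. The sum over repairs includes an interrupted one.

*Cost.* By (6) with $Y=1$, there are at most $KT$ weighted steps and $NT$ repairs in expectation. We have $KT=\widetilde O(\kappa^2/k)$. Scans cost at most $NT$, and the rejection rule allows $\widetilde O(1+\kappa^2/T^2)$ inner steps.

*Acceptance.* Let $\ell\ge F^\star$, and run the trial without rejection. Put $V(x)=\|x-x^\star\|^2$. The weights $q_i$ never decrease, so $\sum_iq_i\ge k/16$ and $p_i\le16/k$. A weighted step therefore changes $V$, in conditional expectation, by at most
$$-2\eta\sum_ip_ia_i(x)+16\eta^2S^2/k.$$

At an inner step, $f_i(u)-f_i(x^\star)>\tau$. So $V(u)$ decreases in conditional expectation by at least $2\tau^2/S^2-\tau^2/S^2=\tau^2/S^2$. Thus the inner loop has finite expected length, and each of its steps contributes this decrease. The last update of a repair satisfies
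$$V\bigl(\tfrac{x+u}2\bigr)=\tfrac12V(x)+\tfrac12V(u)-\tfrac14\|x-u\|^2.$$

Sum these inequalities over all moves, whose number has finite mean. With (6) and $0\le V\le D^2$, we obtain
$$2\eta K\,\mathbb E\sum_tr_t+\frac14\mathbb E\mathcal L+\frac{\tau^2}{2S^2}\mathbb E\nu\le D^2+\frac{16\eta^2S^2KT}k=2D^2.$$
Hence $\mathbb E\sum_tr_t\le D^2/(\eta K)=\delta\tau$, $\mathbb E\mathcal L\le8D^2$ and $\mathbb E\nu\le4S^2D^2/\tau^2$. By Markov's inequality, each rejection threshold is exceeded with probability at most $\delta$.

*Admissibility.* Let $\ell\le\bar\ell$, and restore the rejection rules. Since $2^v\le1+v$ on $[0,1]$, scan $t$ multiplies $\sum_iq_i$ by at most $1+r_t/\tau$. On acceptance, the final sum is therefore at most $ek/16<k/4$. Every $i\notin I$ has final weight $1$, which proves the first condition in (4). The second follows from $\Lambda_i\le L$ and $(h_i)_+\le a_i$.

A completed repair of component $i$ from $x$ has length at least $d_i(x)$. All repairs except the last were completed without causing rejection, and $d_i\le D$. So the sum of $d_i(x)^2$ over all repairs is always at most $8D^2/\delta+D^2\le9D^2/\delta$. Since the repaired index is uniform, (6) gives
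$$\mathbb E\sum_{\text{scans }t}\sum_{i=1}^Nd_i(z_t)^2\le9D^2/\delta.$$
By Markov's inequality, the third condition in (4) fails with probability at most $\delta$. ∎

## Appendix C: Transfer to the Convex Hull

Fix an admissible output, and put $z_0=x^\star$. For $i\in I$, define
$$c_{t,i}=\min\{h_i(z_t)_+,\tau\},\qquad E_i=\{t:h_i(z_t)>\tau\}.$$
Then $c_{0,i}=0$ and $0\notin E_i$. By (4), $\sum_tc_{t,i}\le L\tau$ and $|E_i|\le L$.

For nonzero $w=(w_0,\dots,w_T)\ge0$, let
$$|w|=\sum_{t=0}^Tw_t,\qquad x(w)=\frac1{|w|}\sum_{t=0}^Tw_tz_t,\qquad\Phi_i(w)=|w|\,h_i(x(w))-\sum_{t=0}^Tw_tc_{t,i}.$$
The function $\Phi_i$ is convex and positively homogeneous, hence subadditive. The unit vectors satisfy $\Phi_i(e_t)\le0$ for $t\notin E_i$. Consequently,
$$\text{increasing coordinates outside }E_i\text{ does not increase }\Phi_i. \tag{7}$$

**Lemma 3.** *If $w_t\le\omega$ for all $t\ge1$, then $\sum_{i\in I}\Phi_i(w)_+\le120\,\omega J\sqrt L\,SD$.*

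*Proof.* Fix $i\in I$. For $t\in E_i$, replace $z_t$ by its projection onto $\{u\in\mathcal X:h_i(u)\le\tau\}$, and keep the other points. The $t$-th resulting point has $h_i\le c_{t,i}$. Their $w$-weighted average $x^i$ therefore satisfies $|w|h_i(x^i)\le\sum_tw_tc_{t,i}$. By (5),
$$\Phi_i(w)\le|w|\,\sigma_i(x(w))\,\|x(w)-x^i\|\le\omega\,\sigma_i(x(w))\sum_{t\in E_i}d_i(z_t). \tag{8}$$
All scales here are evaluated at the same point $x(w)$. Cauchy–Schwarz, (2), (4) and $|E_i|\le L$ bound the sum of the right sides by $\omega S\sqrt L\cdot3D/\delta$. ∎

Call $w$ *good* if $w_0>0$, $w_t\le1$ for all $t\ge1$, and $\Phi_i(w)\le\varepsilon|w|/8$ for all $i\in I$. Write $U(w)=\{t\ge1:w_t=1\}$.

**Lemma 4.** *If $w$ is good and $|U(w)|\ge3T/4$, there is a good $w'$ with $w_0'=w_0/2$ and $|U(w')|\ge|U(w)|-T/(4J)$.*

*Proof.* For $t\in U(w)$, let $w^t=w+31Le_t$. Since $|w|\ge T/2\ge32L$, we have $|w^t|\le2|w|$. Call $t$ *safe* if $x(w^t)\in\mathcal X_\varepsilon$.

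*Step 1: an unsafe index raises many components.* Let $t$ be unsafe. By Lemma 2 and (4), at least $k/4$ indices $i\in I$ have $h_i(x(w^t))>7\varepsilon/16$. Moreover,
$$\sum_sw^t_sc_{s,i}\le32L\tau=\varepsilon T/16\le\varepsilon|w|/8.$$
These indices therefore satisfy $\Phi_i(w^t)>\varepsilon|w|/4>\Phi_i(w)$. By (7), each of them has $t\in E_i$. Hence
$$\sum_{i\in I:\,t\in E_i}\Phi_i(w^t)_+\ge k\varepsilon T/32. \tag{9}$$

*Step 2: few indices are unsafe.* Put $\beta=31L+1$. For $t\in U(w)$, take independent Bernoulli variables $\xi_t$ of mean $1/\beta$, and set $\tilde w_t=\beta\xi_t$. Let $\tilde w$ agree with $w$ elsewhere. Then $\mathbb E[\tilde w\mid\xi_t=1]=w^t$, so Jensen's inequality gives
$$\Phi_i(w^t)_+\le\beta\,\mathbb E[\xi_t\Phi_i(\tilde w)_+].$$
Sum over $i\in I$ and $t\in E_i\cap U(w)$, and apply Lemma 3 with $\omega=\beta\le32L$:
$$\sum_{t\in U(w)}\ \sum_{i\in I:\,t\in E_i}\Phi_i(w^t)_+\le\beta L\,\mathbb E\sum_{i\in I}\Phi_i(\tilde w)_+\le2^{17}JL^4SD.$$
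By (9), at most $2^{22}JL^4\kappa/(kT)$ indices are unsafe. This is at most $T/(4J)$, because $T\ge T_0$.

*Step 3: all safe weights can be raised together.* Let $U'$ be the set of safe indices, so that $|U'|\ge T/2$. Define
$$v=w+15w_0e_0+31\sum_{t\in U'}e_t.$$
Fix $i\in I$, and put $H=U'\cap E_i$. By (7), convexity and $|H|\le L$,
$$\Phi_i(v)\le\Phi_i\Bigl(w+31\sum_{t\in H}e_t\Bigr)\le\frac1L\sum_{t\in H}\Phi_i(w^t)+\Bigl(1-\frac{|H|}L\Bigr)\Phi_i(w)\le2\varepsilon|w|.$$
The last step uses $\Phi_i(w^t)\le\varepsilon|w^t|$ for safe $t$. On the other hand,
$$|v|\ge16w_0+32|U'|\ge16(w_0+T)\ge16|w|.$$
Thus $\Phi_i(v)\le\varepsilon|v|/8$. The vector $w'=v/32$ is good, with $w_0'=w_0/2$ and $U(w')=U'$. ∎

*Proof of Proposition 1.* Start from $w=(8\kappa T,1,\dots,1)$. Then $\|x(w)-x^\star\|\le D/(8\kappa)$, so $h_i(x(w))\le\varepsilon/8$ and $w$ is good. Apply Lemma 4 a total of $J$ times. The resulting good vector has $|w|\ge T/2$ and $w_0\le T/(32\kappa)$. For $i\in I$,
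$$h_i(x(w))\le\frac\varepsilon8+\frac{L\tau}{|w|}\le\frac\varepsilon8+\frac\varepsilon{256}.$$
Setting $w_0$ to zero moves $x(w)$ into $\operatorname{conv}\{z_1,\dots,z_T\}$. The displacement is at most $Dw_0/|w|\le D/(16\kappa)$, so each value changes by at most $\varepsilon/16$. Adding $\bar\ell=F^\star+\varepsilon/16$ gives the claim. ∎

## Appendix D: Optimization and Query Complexity

**Lemma 5.** *Let $\mathcal P$ be the convex hull of $T$ points of $\mathcal X$, and let $F_I=\max_{i\in I}f_i$ with $I\ne\varnothing$. With probability at least $9/10$, one can minimize $F_I$ over $\mathcal P$ to accuracy $\varepsilon/8$ using $O(T(N+T)\log(16\kappa))$ value queries.*

*Proof.* Use orthonormal coordinates on the affine hull of $\mathcal P$. We may assume that its dimension $n<T$ is positive. Given an interior point $z$ of $\mathcal P$, scan to find a component $f$, with index in $I$, such that $f(z)=F_I(z)$. We first construct $\tilde g$ satisfying
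$$F_I(x)\ge F_I(z)+\langle\tilde g,x-z\rangle-\varepsilon/16\qquad(x\in\mathcal P). \tag{10}$$

Take $0<\zeta\le\varrho$ with $z+[-2\varrho,2\varrho]^n\subseteq\mathcal P$. Draw $y$ uniformly from $z+[-\varrho,\varrho]^n$, and set $\tilde g_j=(f(y+\zeta e_j)-f(y))/\zeta$. This takes $n+1$ queries.

Let $g$ be a subgradient at $y$ of the restriction of $f$, so $\|g\|\le S$. Each $g_j$ lies between the backward and forward difference quotients. When their difference is integrated over $y_j$, only two boundary intervals of length $\zeta$ remain, and the quotients there have magnitude at most $S$. Hence $\mathbb E|\tilde g_j-g_j|\le S\zeta/\varrho$. The subgradient inequality at $y$ gives
$$f(x)\ge f(z)+\langle\tilde g,x-z\rangle-2S\varrho\sqrt n-D\|\tilde g-g\|.$$
Choosing first $\varrho$ and then $\zeta$ small enough makes (10) hold with any prescribed probability below one.

Starting from $\mathcal P$, repeatedly take $z$ to be the centroid of the current body, and keep the part where $\langle\tilde g,x-z\rangle\le0$. If $\tilde g=0$, stop, since (10) shows that $z$ is accurate. By Grünbaum (1960), a cut through the centroid retains at most a fraction $1-1/e$ of the volume.

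Let $x^\circ$ minimize $F_I$ on $\mathcal P$. Within $O(n\log(16\kappa))$ cuts, some point $x$ of $x^\circ+(\mathcal P-x^\circ)/(16\kappa)$ is removed. At that cut, (10) gives
$$F_I(z)\le F_I(x)+\varepsilon/16\le F_I(x^\circ)+\varepsilon/8.$$
Return the best centroid, and take a union bound over the cuts. ∎

*Proof of Theorem 1.* Pick $x_0\in\mathcal X$. The interval $[F(x_0)-SD,F(x_0)]$ contains $F^\star$. Bisect it $J$ times, running a trial at each midpoint. Keep the lower half after acceptance and the upper half after rejection.

By Lemma 1, with probability at least $1-4J\delta=9/10$, no level $\ell\ge F^\star$ is rejected and every accepted level $\ell\le\bar\ell$ has an admissible output. On this event the lower endpoint never exceeds $F^\star$. The final upper endpoint is thus at most $F^\star+2^{-J}SD\le\bar\ell$.

If no trial accepted, then $F(x_0)\le\bar\ell$, and we return $x_0$. Otherwise the last accepted output is admissible, and we apply Lemma 5 to it. By Proposition 1, with probability at least $9/10$ we obtain a point with $F_I\le F^\star+7\varepsilon/16$. At most $k/4$ components exceed $F^\star+\varepsilon/2$ there. By Lemma 2, the point lies in $\mathcal X_\varepsilon$.

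The expected number of queries is
$$\widetilde O\bigl(NT+\kappa^2/k+\kappa^2/T^2+T^2\bigr).$$
Take $T=\lceil\max\{T_0,A^{2/3}\}\rceil$. Then $\kappa^2/T^2\le NA^{2/3}$ and $T^2=\widetilde O(\kappa^2/k)$, which gives the stated bound. Stopping at ten times the bound on the expectation fixes the budget. The total failure probability is at most $3/10$.

For regular instances, replace a repair by one Polyak step. Draw $i$ uniformly, and do nothing if $f_i(x)\le\ell$. Otherwise query $g=g_i(x)$, and reject if $g=0$. If $g\ne0$, record the length $\lambda=(f_i(x)-\ell)/\|g\|$ and set $x\leftarrow\Pi(x-\lambda g/\|g\|)$. Redefine $d_i=(h_i)_+/\sigma_i$, with $0/0=0$. The proofs used three facts about repairs and $d_i$, and all remain true:

- If $\ell\ge F^\star$, then $g\ne0$ and the step decreases $V$ by at least $\lambda^2$.
- We have $d_i\le D$, and $\lambda\ge d_i(x)$ whenever $\ell\le\bar\ell$.
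- Subadditivity gives $\Phi_i(w)\le\sum_{t\in E_i}w_th_i(z_t)\le\omega\sigma_i\sum_{t\in E_i}d_i(z_t)$, which is the conclusion of (8).

There are no inner steps, so the term $\kappa^2/T^2$ is absent. Taking $T=\lceil T_0\rceil$ gives $\widetilde O(\mathcal B)$. ∎

## Appendix E: Query Lower Bound

Let $\mathcal X$ be the ball of radius $D/2$ about the origin of $\mathbb R^d$. The oracle returns the value and the minimum-norm subgradient, so its answer depends only on the component near the query point. We use random instances, which allows us to fix the randomness of the method.

Both constructions below use $M$ *special* coordinates, placed at distinct uniformly random positions in $[d]$, and a threshold $\theta>0$. In each case we describe a simulated oracle that discloses positions gradually. Its answers depend only on disclosed data. They are correct whenever all special coordinates undisclosed before the query have magnitude below $\theta$.

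Given the simulated transcript, each undisclosed position is uniform among at least $d-M$ possibilities. A point of $\mathcal X$ has at most $D^2/(4\theta^2)$ coordinates of magnitude at least $\theta$. For a budget of $\mathsf Q$ queries, take $d\ge M+(\mathsf Q+1)MD^2/\theta^2$. A union bound gives the following fact.

**(H)** With probability at least $3/4$, all undisclosed special coordinates have magnitude below $\theta$ at every query and at the output. On this event the real and simulated runs agree.

### E.1 The layered instance

**Proposition 2.** *Let $T\ge1$ and $1\le b\le k$ be integers with $kT\le N/4$ and $\kappa\ge600T^2\sqrt{bk}$. There is a family of regular instances satisfying (1)–(3) that cannot be solved with $NTb/(512k)$ queries.*

*Proof.* Denote the special coordinates by $s_t$ and $y_{t,j}$, for $t\in[T]$ and $j\in[b]$. Define
$$\gamma=\frac S{64\sqrt{kT}},\qquad\rho=\frac\varepsilon\gamma,\qquad\theta=\frac\rho{128},\qquad s_0=3T\rho,\qquad\psi(u)=(u-\theta)_+,$$
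and
$$\begin{aligned}
P_t&=\frac1b\sum_j\psi(y_{t,j})-\frac18s_{t-1}-\frac78s_t-2\theta,\\
R_t&=\frac18\max_j\psi(y_{t,j})-\frac18s_{t-1}-\theta,\\
V_t&=\psi(s_t)-\min_jy_{t,j}-\theta,\\
f_{t,j}&=\gamma\max\{0,\;s_{t-1}-y_{t,j}-2\theta,\;32P_t,\;32R_t,\;32V_t\}.
\end{aligned}$$
Layer $t$ consists of $\lceil k/b\rceil$ copies of each $f_{t,j}$, so its size $k'$ lies in $[k,2k]$. All remaining components are zero. Assign the components to $[N]$ by an independent uniform permutation.

*Moments and optimum.* Each $f_{t,j}$ is convex and $32\sqrt2\gamma$-Lipschitz. The squared Lipschitz constants sum to at most $2048\gamma^2\cdot2kT=S^2$, so (2) holds.

Set every special coordinate to $s_0$ and all others to zero. This point has norm at most $192\sqrt2\,T^2\sqrt{bk}\,D/\kappa<D/2$, and all components vanish there. Thus $F^\star=0$.

*Solutions reach the last layer.* Let $x\in\mathcal X_\varepsilon$, and put $\phi=F(x)/\gamma\le\rho$. Write $\bar y_t=b^{-1}\sum_jy_{t,j}$. From $P_t\le\phi/32$ and $\psi(u)\ge u-\theta$,
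$$s_{t-1}-\bar y_t\ge\frac78(s_{t-1}-s_t)-3\theta-\frac\phi{32}. \tag{11}$$
The left side is at most $\phi+2\theta$. Hence $s_{t-1}-s_t\le\frac87\cdot\frac{137}{128}\rho<2\rho$. Summing over $t$ gives
$$s_T>\rho\qquad\text{for every }x\in\mathcal X_\varepsilon. \tag{12}$$

*Near-activity.* Keep $x$ and $\phi$ as above, and choose a layer $t$ attaining the maximum. If the maximum is attained by one of $0,32P_t,32R_t,32V_t$, the whole layer is active and (3) holds at $x$.

Otherwise $\phi=s_{t-1}-y_{t,j}-2\theta$ for some $j$. The inequality $V_t\le\phi/32$ gives $y_{t,j}\ge s_t-2\theta-\phi/32$, so $s_{t-1}-s_t\ge31\phi/32$. By (11),
$$\frac{\operatorname{AT}_k(x)}\gamma\ge\frac1{b\gamma}\sum_jf_{t,j}(x)\ge s_{t-1}-\bar y_t-2\theta\ge\frac{209}{256}\phi-5\theta.$$
Therefore $F(x)-\operatorname{AT}_k(x)\le\frac{57}{256}\varepsilon<\varepsilon/4$, which proves (3).

*Masking.* The following statements hold on open sets, so they also determine the subgradients.

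(i) If $t\ge2$ and $s_{t-1},s_t,y_{t,1},\dots,y_{t,b}$ all have magnitude below $\theta$, then every $f_{t,j}$ is zero.

(ii) Let $\mathcal K\subseteq[b]$ with $1\le|\mathcal K|\le b/8$. Suppose that $|s_t|<\theta$, and that $|y_{t,j}|<\theta$ for $j\notin\mathcal K$. Then each $f_{t,j}$ with $j\in\mathcal K$ equals a known function of $s_{t-1}$ and $(y_{t,l})_{l\in\mathcal K}$.

In (i), all four nonconstant terms are negative. In (ii), the mean of the numbers $\psi(y_{t,l})$ is at most one eighth of their maximum, so $P_t<R_t$. The maximum in $R_t$ can be restricted to $\mathcal K$. Finally, $(V_t)_+=(-\min_{l\in\mathcal K}y_{t,l}-\theta)_+$.

*Simulation.* The simulated oracle works in stages $t=1,\dots,T$. At the start of stage $t$, the indices, labels and coordinate positions of all earlier layers have been disclosed. When an index of layer $t$ is queried, the oracle discloses its label $(t,j)$ and the position of $y_{t,j}$. Once more than $b/8$ distinct indices of layer $t$ have been queried during the stage, it discloses the entire layer, including the position of $s_t$, and the stage ends.

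After these disclosures it answers the query. It uses the exact formula for a fully disclosed layer, statement (ii) for the current layer, and zero for any other index. By (i) and (ii), fact (H) applies.

*Counting.* At the start of stage $t$, the indices of layer $t$ form a uniform $k'$-subset of the indices outside earlier layers. There are at least $N/2$ such indices. The first $n$ queries of the stage therefore meet at most $4nk/N$ distinct indices of that layer in expectation, even when chosen adaptively.

Call a stage *short* if it is completed within $n_0=Nb/(256k)$ queries. By Markov's inequality, each stage is short with probability at most $(4n_0k/N)/(b/8)=1/8$. Completing all stages within $Tn_0/2$ queries requires at least $T/2$ short stages, which has probability at most $1/4$.

If the last stage is not completed, the position of $s_T$ is undisclosed. On the event (H), the output then violates (12). The success probability is thus at most $1/4+1/4<2/3$. ∎

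### E.2 Choice of parameters

*Proof of Theorem 2.* The term $\kappa^2/k$ comes from the classical construction of Nemirovski and Yudin (1983). Put $G=S/\sqrt k$, $M=\lfloor\kappa^2/(16k)\rfloor$ and $\theta=\varepsilon/(4MG)$. With special coordinates $y_1,\dots,y_M$, take $k$ copies of
$$f=G\max_{j\le M}(-y_j-2j\theta),$$
and let all other components equal $-GD$. Since $f\ge-GD$ on $\mathcal X$, conditions (1)–(3) hold. Also $F^\star\le-GD/(2\sqrt M)\le-2\varepsilon$.

Disclose the position of $y_j$ at query $j$. If $|y_l|<\theta$ for all $l\ge j$, the terms after the $j$-th are strictly dominated, so (H) applies. With fewer than $M$ queries, the output has $|y_M|<\theta$ with probability at least $3/4$. Its value then exceeds $-3\varepsilon/4$, so it is not a solution. This gives the bound $\Omega(\kappa^2/k)$.

It remains to obtain the second term of $\mathcal B$. If $k>N/4$, that term is at most $4\kappa^2/k$. So assume $k\le N/4$.

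- If $\kappa\le600k$, take $T=1$ and $b=\lfloor\kappa^2/(600^2k)\rfloor$. Then $b\le k$, and $b\ge1$ because $A\ge600$. Proposition 2 gives $\Omega(N\kappa^2/k^2)$.
- If $\kappa>600k$, take $b=k$ and $T=\lfloor\sqrt{\kappa/(600k)}\rfloor$. When $kT\le N/4$, Proposition 2 gives $\Omega(N\sqrt{\kappa/k})$. Otherwise $N<4kT\le\sqrt{\kappa k}$, so $N\sqrt{\kappa/k}\le\kappa\le\kappa^2/k$, and the first construction suffices.

Use whichever family gives the larger bound. In each case $M$, $D/\theta$ and the budget are polynomial in $N$ and $A$, and hence so is $d$. ∎

## Appendix F: Derivation of Corollary 1

We use the following result of Gladin et al. (2026, Theorem 4 and Remark 1). Assume (1)–(3), and let $W$ bound $\max_if_i-\min_if_i$ on $\mathcal X_\varepsilon$. At any fixed confidence, SMax–SGM with $m=O(1+(N/k)\log(1+W/\varepsilon))$ finds a point of $\mathcal X_\varepsilon$ using $O(m+m^2A^2)$ value queries and $O(1+mA^2)$ subgradient queries.

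Truncation removes the dependence on $W$. Evaluate $\lceil6N/k\rceil$ independent uniform components at some $x_0\in\mathcal X$, and let $v$ be the largest value. By (3), at least $k/2$ components exceed $F^\star-\varepsilon/2$ at $x^\star$. With probability at least $1-e^{-3}$ one of them is drawn, and then
$$F^\star-2SD-\varepsilon/2\le v-SD\le F^\star.$$
Replacing each $f_i$ by $\max\{f_i,v-SD\}$ preserves $F$ on $\mathcal X$ and preserves (1)–(3). It allows $W=2SD+2\varepsilon$. Hence, for all $k$,
$$Q=\widetilde O\bigl(N(\kappa/k)^2\bigr). \tag{13}$$

If $k\ge\kappa$, then (13) matches Theorem 2. This proves part 1, and the other parts in this range.

Now let $k<\kappa$. We have $NA^{2/3}\le\kappa^2/k$ when $k\le A^{4/3}$, and $NA^{2/3}\le N\sqrt{\kappa/k}$ when $k\le\sqrt NA^{-1/3}$. So Theorems 1 and 2 give part 2.

For part 3, put $\mu=\kappa/k>1$. By (13) and Theorem 1,
$$Q/\mathcal B=\widetilde O\bigl(\min\{\mu^{3/2},\,1+A^{2/3}\mu^{-1/2}\}\bigr)=\widetilde O(A^{1/2}),$$
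using the first entry when $\mu\le A^{1/3}$ and the second otherwise. Substituting $k=\lceil N^\alpha\rceil$ into $\mathcal B$ gives the stated exponents. ∎
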